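# Lower Bounds for Direct Ellipse Fitting with Center on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract** A free ellipse can be fitted to data points by one eigenvalue problem of order three. When the center is restricted to a given line, the method of Waibel, Matthes and Gröll uses an iterative search instead. We determine how far this search can be replaced by an exact direct method. For $N\ge 29$ points and almost all data, their fit follows from one polynomial equation of degree 11, and no finite sequence of arithmetic operations, radicals and eigenvalue problems of smaller order computes it. We then allow any analytic algebraic normalization that depends only on shape and center. Among those that are ellipse-specific, meaning that the normalized coefficient vectors form a closed set, all but the determinant normalization need order at least 12. Without this requirement, the least possible order is 5. Finally, for $N\ge5$, we rule out a formula in radicals for a class of weighted costs that includes the Taubin, Sampson and geometric fits.

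**Keywords** Ellipse fitting · Eigenvalue problem · Algebraic degree · Galois group

## 1 Introduction

Direct methods are popular in ellipse fitting because they need neither initial values nor a search among local minima. The best known one minimizes the algebraic error while fixing the determinant of the quadratic part [4]. It reduces to an eigenvalue problem of order three [6] and therefore has a solution in radicals.

Waibel, Matthes and Gröll [16] added the prior knowledge that the center lies on a given line, such as the image of a rotation axis. For each fixed center they again obtain an eigenvalue problem of order three, but the center itself is found iteratively. They remark that a closed form would involve a polynomial or an eigenvalue problem of higher order, and they name other distance measures as future work. This leaves room for the hope that a better elimination, normalization or distance measure restores the simplicity of the free fit.

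**Task:** Find the smallest order of eigenvalue problems with which the constrained fit can be computed exactly, and minimize this order over the choice of the cost function.

A *normalization* will be any positive analytic algebraic function of the shape and the center. It is *ellipse-specific* if normalized ellipses cannot converge to another kind of conic (Sect. 2.1). For $N\ge29$ points and almost all data, Theorems 1–3 show the following.

- The fit of [16] needs order 11, and order 11 suffices.
- Every ellipse-specific normalization that is not a constant multiple of the determinant needs order at least 12.
- Every normalization needs order at least 5, and one of them attains 5.

So the choice made in [16] is the unique simplest ellipse-specific one. Theorem 4 extends the bound 5 to a class of data-dependent weights, including the geometric distance, for every $N\ge5$ and almost all data in an open set.

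### 1.1 Related Work

Other classical conic fits use the Frobenius norm [1] or the trace [5] as normalization, or weight the errors by gradients [13,15]. To our knowledge, no lower bound on the order has been published for any of them under the line constraint.

Nistér, Hartley and Stewénius [11] used Galois groups to prove the optimality of solvers for fixed problems in computer vision. We adopt their model of computation, which Duff [3] has developed further. The closest work that varies the cost function is by Kozhasov et al. [9] and Rydell et al. [12]. The former minimize the number of complex critical points over inner products. The latter lower the degree of two-view triangulation from six to two by reweighting. Our bounds show that no such route to a closed form exists within the classes considered here, which are infinite-dimensional.

Three ideas are borrowed. The slicing in Lemma 2 is modeled on the formula expressing the Euclidean distance degree through polar degrees [2] and on sectional linear optimization degrees [10]. Proving that a Galois group is symmetric by double transitivity and a transposition is the method of Harris [7]. The characteristic polynomial in Sect. 3, and its multiple root at a minimizer, come from Lemmas 4 and 5 of [16].

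### 1.2 Paper Outline

Section 2 defines the problem, counts critical points, and turns the count into a lower bound. Section 3 gives a matching algorithm. Section 4 treats other distance measures, and Sect. 5 discusses the results.

### 1.3 Notation

Matrices and vectors are bold. The data points are $\boldsymbol x_i=(x_i,y_i)$, and $\boldsymbol x$ collects all $2N$ coordinates. "General" means outside a proper algebraic subset, and "almost all" refers to Lebesgue measure. A critical point is *nondegenerate* if its Hessian is invertible. The symmetric group is $\mathfrak S_n$. A bracket $[\,\cdot\,]$ around a condition equals 1 if it holds and 0 otherwise.

## 2 Problem Formulation

### 2.1 Cost Functions and Normalizations

After a rigid motion, the given line is $y=0$. An ellipse with center $(\gamma,0)$ is the zero set of

$$F(x,y)=x^2+2bxy+cy^2-2\gamma x-2b\gamma y+h,\qquad w:=c-b^2>0. \tag{1}$$

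Put $\boldsymbol z=(b,c,\gamma)$, $\Omega=\{\boldsymbol z\in\mathbb R^3:w>0\}$ and

$$\boldsymbol v(\boldsymbol z)=(1,\,b,\,c,\,\gamma,\,b\gamma)^T.$$

Minimizing $\sum_iF(\boldsymbol x_i)^2$ over $h$ leaves $\boldsymbol v^T\boldsymbol S\boldsymbol v$, where $\boldsymbol S$ is $N$ times the empirical covariance matrix of $(x^2,2xy,y^2,-2x,-2y)$.

A **normalization** is a positive real-analytic function $\nu$ on $\Omega$ that is algebraic over $\mathbb R(b,c,\gamma)$. Its cost function is

$$Q_\nu(\boldsymbol z)=\frac{\boldsymbol v(\boldsymbol z)^T\boldsymbol S\,\boldsymbol v(\boldsymbol z)}{\nu(\boldsymbol z)}. \tag{2}$$

Equivalently, the algebraic error is minimized over $Y_\nu=\{\boldsymbol v(\boldsymbol z)/\sqrt{\nu(\boldsymbol z)}:\boldsymbol z\in\Omega\}$. The problem of [16] is $\nu=4w$. The trace and Frobenius normalizations are $(1+c)^2$ and $1+2b^2+c^2$.

We call $\nu$ **ellipse-specific** if $Y_\nu$ is closed in $\mathbb R^5$. The minimum of (2) is then attained whenever $\boldsymbol S$ is positive definite. Examples are $4w$ and the rotation-invariant normalizations $w^\kappa(1+c)^{2-2\kappa}$ with rational $\kappa>0$.

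We use closedness in the following form. For $\boldsymbol z_j\in\Omega$ and $t_j>0$,

$$t_j\boldsymbol v(\boldsymbol z_j)\to\boldsymbol a\ \text{ with }a_1a_3=a_2^2\quad\Longrightarrow\quad t_j^2\,\nu(\boldsymbol z_j)\to0. \tag{3}$$

Otherwise a subsequence of $\boldsymbol v(\boldsymbol z_j)/\sqrt{\nu(\boldsymbol z_j)}$ would converge to a multiple of $\boldsymbol a$, which is not in $Y_\nu$.

### 2.2 Direct Methods

A **direct method of order $n$** starts from the data and a fixed countable set of constants. It may use arithmetic operations, complex conjugation, comparisons, radicals of any index, and roots of polynomials of degree at most $n$. In particular, it may solve eigenvalue problems of order at most $n$. The number of steps must be finite but may depend on the data.

**Lemma 1** *Let $K\subset\mathbb C$ be a conjugation-invariant field containing the data and the constants. Let $G$ be the Galois group of the minimal polynomial over $K$ of an output of a direct method of order $n$. If $n\le4$, then $G$ is solvable. If $d\ge5$ and $d>n$, then $G\not\cong\mathfrak S_d$.*

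*Proof* Whenever the method takes a root of a polynomial, adjoin successively the splitting fields of this polynomial and of its conjugates over $K$. Each step has a group that is solvable or contained in $\mathfrak S_n$. The resulting field is Galois over $K$. Its complex conjugate has an isomorphic group and may be adjoined as well. Hence every nonabelian composition factor of $G$ is a subquotient of $\mathfrak S_n$. Both claims follow, the second because $d!/2>n!$. □

### 2.3 Characterization of the Critical Points

For the moment, let $\boldsymbol S$ range over the 15-dimensional space $\mathcal S$ of complex symmetric $5\times5$ matrices. We return to actual data in Sect. 2.6.

Choose an algebraic hypersurface $Z\subset\mathbb C^3$, containing $\{w=0\}$, with two properties:

- $\nu$ continues analytically and without zeros along all paths outside $Z$;
- the finitely many branches of $\omega=\mathrm d\log\nu$ have pairwise different values at every point outside $Z$.

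Let $m$ be the number of these branches. The pairs $u=(\boldsymbol z,\omega)$, with $\boldsymbol z\notin Z$ and $\omega$ the value of a branch at $\boldsymbol z$, form a smooth irreducible variety $U$. It covers $\mathbb C^3\setminus Z$ with $m$ sheets.

Differentiation of (2) shows that $u$ is critical if and only if

$$\boldsymbol v^T\boldsymbol S\,\boldsymbol\xi_u(\boldsymbol\zeta)=0\ \text{ for all }\boldsymbol\zeta\in\mathbb C^3,\qquad \boldsymbol\xi_u(\boldsymbol\zeta):=\mathrm d\boldsymbol v(\boldsymbol\zeta)-\tfrac12\omega(\boldsymbol\zeta)\boldsymbol v. \tag{4}$$

The image $T_u$ of $\boldsymbol\xi_u$ has dimension three and does not contain $\boldsymbol v$. So (4) defines a 12-dimensional subspace $I_u\subset\mathcal S$, and

$$I=\{(u,\boldsymbol S):\boldsymbol S\in I_u\}$$

is a vector bundle over $U$. It is smooth and irreducible of dimension 15.

The **degree** $\delta(\nu)$ is the number of points in a general fiber of the projection $\pi:I\to\mathcal S$. It does not depend on $Z$. Nondegenerate critical points persist under perturbation, so no matrix $\boldsymbol S$ has more than $\delta(\nu)$ of them in $U$.

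### 2.4 Number of Critical Points

#### 2.4.1 Slicing Idea

By a *linear function* we mean a linear combination of the entries $1,b,c,\gamma,b\gamma$ of $\boldsymbol v$. Given linear functions $\ell_0,\dots,\ell_3$ and $0\le k\le3$, call $u\in U$ a **$k$-solution** if:

- $\ell_0,\dots,\ell_{k-1}$ vanish at $u$ with independent differentials, and $\ell_k(u)\neq0$;
- $u$ is a nondegenerate critical point of $\ell_k^2/\nu$ restricted to $\ell_0=\dots=\ell_{k-1}=0$.

The second condition is empty for $k=3$. Let $s_k(\nu)$ be the number of $k$-solutions for general linear functions. These solutions also persist under perturbation, so every particular choice gives a lower bound for $s_k(\nu)$.

**Lemma 2** $\delta(\nu)\ge s_0(\nu)+s_1(\nu)+s_2(\nu)+s_3(\nu)$.

*Proof* Take general $\ell_0,\dots,\ell_3$, and choose $\boldsymbol S$ so that the numerator of (2) is $\sum_j\varepsilon^{2j}\ell_j^2$. Near a $k$-solution, complete $\ell_0,\dots,\ell_{k-1}$ to local coordinates by further coordinates $\boldsymbol t$. Substitute $\ell_j=\varepsilon^{k-j}L_j$ for $j<k$. As $\varepsilon\to0$,

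$$\varepsilon^{-2k}Q_\nu\ \longrightarrow\ \frac{\sum_{j<k}L_j^2+\ell_k(\boldsymbol 0,\boldsymbol t)^2}{\nu(\boldsymbol 0,\boldsymbol t)}$$

locally uniformly. The limit has a nondegenerate critical point at the given solution. Hence $Q_\nu$ has a nondegenerate critical point that tends to this solution. Solutions for different $k$ are different points of $U$, so the counts add. □

#### 2.4.2 Products of Powers

**Lemma 3** *Let $f(t)=\prod_{j=1}^n(t-t_j)^{e_j}$ with $n\ge2$, distinct $t_j$ and nonzero exponents. Let $d$ be the number of points of the Riemann sphere at which $f$ has nonzero order. For general $t_1$, the function $f$ has $d-2$ critical points in $\mathbb C\setminus\{t_1,\dots,t_n\}$. They are nondegenerate and avoid any finite set fixed in advance.*

*Proof* The numerator of $f'/f$ vanishes at no $t_j$. Its degree is $n-1$ if $\sum e_j\ne0$. Otherwise it is $n-2$, because $\sum e_jt_j\neq0$. In both cases the degree is $d-2$. With $H(t)=\sum_{j\ge2}e_j/(t-t_j)$, the critical equation reads $t+e_1/H(t)=t_1$. A general fiber of a rational function consists of simple points and avoids a given finite set. □

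Now let $\nu=C\prod_jg_j^{e_j}$, with pairwise nonproportional irreducible $g_j\in\mathbb C[b,c,\gamma]$ and nonzero rational $e_j$. For such $\nu$ we always take $Z=\{w\prod g_j=0\}$. Let $p_j$ be the total degree of $g_j$ in $(b,c)$, and $q_j$ its total degree in $(c,\gamma)$. Put

$$\alpha=2-\sum_je_jp_j,\qquad\beta=2-\sum_je_jq_j. \tag{5}$$

**Lemma 4** *For such a product:*

*(a) $s_3\ge2$ and $s_2\ge\sum_j(p_j+q_j)+[\alpha\ne0]+[\beta\neq0]$.*

*(b) Suppose that $\nu$ does not involve $\gamma$ and that, for general $b_1,c_1$, the function $c\mapsto(c-c_1)^2/\nu(b_1,c)$ has nonzero order at three or more points of the sphere. Then $s_0\ge1$.*

*Proof* (a) General equations $\ell_0=\ell_1=0$ can be solved for $b\gamma$ and $c$. They define a curve

$$b=b_0+t,\qquad\gamma=\gamma_0+a_0/t,\qquad c=a_1+a_2b+a_3\gamma\qquad(t\neq0)$$

with general constants, which is not contained in $Z$. On it, $g_j$ is a Laurent polynomial with highest power $t^{p_j}$ and lowest power $t^{-q_j}$. So it has $p_j+q_j$ zeros. By Bertini's theorem, they are simple and are different for different $j$.

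Linear functions restrict to the span of $t,1,t^{-1}$. Choose $\ell_2=(t-t_1)(t-t_2)/t$ with general $t_1,t_2$. Then $\ell_2^2/\nu$ has order $-\alpha$ at infinity and $-\beta$ at zero, and Lemma 3 gives the bound for $s_2$. With $\ell_3=1$, the points $t_1,t_2$ are 3-solutions.

(b) Take $\ell_0=c-c_1+(b-b_1)\gamma$ and $L=\log(\ell_0^2/\nu)$. On $b=b_1$ we have $L_\gamma=0$. Lemma 3 provides $c$ with $L_c=0$ and $L_{cc}\neq0$. The equation $L_b=0$ then determines $\gamma$. At this point the Hessian determinant is $-L_{b\gamma}^2L_{cc}\ne0$. □

**Lemma 5** *For $\nu=w^\kappa$ with $\kappa\in\mathbb Q$, the following lower bounds hold.*

| Exponent | $s_0$ | $s_1$ | $s_2$ | $s_3$ | Sum |
|---|---|---|---|---|---|
| $\kappa=0$ | 0 | 1 | 2 | 2 | 5 |
| $\kappa=1$ | 1 | 4 | 4 | 2 | 11 |
| $\kappa=2$ | 0 | 3 | 4 | 2 | 9 |
| all other $\kappa$ | 1 | 4 | 5 | 2 | 12 |

*Proof* The polynomial $w$ has $(p,q)=(2,1)$, so $\alpha=2-2\kappa$ and $\beta=2-\kappa$. Lemma 4(a) gives the columns $s_2$ and $s_3$. For $\kappa\ne0,2$, Lemma 4(b) applies with the points $c_1,b_1^2,\infty$.

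It remains to bound $s_1$. For $\kappa=0$, take $\ell_0=c-1$, $\ell_1=1+b\gamma$ and the point $b=\gamma=0$. For $\kappa\ne0$, take

$$\ell_0=c-a_1b-a_2-(b-1)\gamma,\qquad\ell_1=a_3+b\gamma.$$

On the surface $\ell_0=0$, away from $b=1$, the functions $b,w$ are coordinates, and

$$\ell_1=\frac{P(b)+bw}{b-1},\qquad P(b)=b^3-a_1b^2-a_2b+a_3(b-1).$$

Every monic cubic $P$ occurs, so we may give it general roots.

If $\kappa\neq2$, the substitution $w=tP(b)/b$ separates the variables:

$$\frac{\ell_1^2}{w^\kappa}=\frac{(1+t)^2}{t^\kappa}\cdot\frac{P(b)^{2-\kappa}\,b^\kappa}{(b-1)^2}.$$

The first factor has the nondegenerate critical point $t=\kappa/(2-\kappa)$. The second has nonzero order at the three roots of $P$ and at $0,1,\infty$. By Lemma 3 it has four nondegenerate critical points.

If $\kappa=2$, put $t=1/w$. Then $\ell_1/w=(b+tP(b))/(b-1)$. Each root of $P$ gives a critical point with $t=1/((b-1)P'(b))$ and nonzero value. There the $tt$-derivative vanishes and the mixed derivative does not, so the point is nondegenerate. □

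#### 2.4.3 From Powers to Arbitrary Normalizations

Under magnification near $w=0$, every normalization looks like a power of $w$. The magnification can be chosen to preserve the space of linear functions.

**Lemma 6** *There are $\kappa_1,\dots,\kappa_m\in\mathbb Q$ such that $s_k(\nu)\ge\sum_js_k(w^{\kappa_j})$ for all $k$. If $\nu$ is ellipse-specific, some $\kappa_j$ is positive. For a product of powers, $m=1$ and $\kappa_1$ is the exponent of $w$.*

*Proof* Use the coordinates $(b,\gamma,w)$. Choose real $b_0,\gamma_0$ such that $Z$ coincides with $\{w=0\}$ near $(b_0,\gamma_0,0)$. After a substitution $w=t^n$, each branch of $\nu$ is meromorphic near this point and has no zeros or poles off $t=0$. It is therefore a power of $t$ times a holomorphic function without zeros. This assigns an exponent $\kappa_j$ of $w$ to each branch of $\omega$. If $\nu$ is ellipse-specific, (3) makes the exponent of the branch on $\Omega$ positive.

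Consider the polynomial automorphism

$$\Phi_\varepsilon(b,\gamma,w)=(b_0+\varepsilon b,\ \gamma_0+\varepsilon\gamma,\ \varepsilon^2w).$$

Composition with $\Phi_\varepsilon$ preserves the span of $1,b,b^2+w,\gamma,b\gamma$. On any small closed ball avoiding $w=0$, the $m$ pulled-back branches of $\omega$ converge uniformly to $\kappa_j\,\mathrm dw/w$ as $\varepsilon\downarrow0$.

Fix general $\ell_0,\dots,\ell_3$. By nondegeneracy, each $k$-solution for $w^{\kappa_j}$ yields, for small $\varepsilon$, a $k$-solution for $\nu$ and the linear functions $\ell_i\circ\Phi_\varepsilon^{-1}$. It lies on the $j$th sheet. Any two of these solutions lie over different points or on different sheets. □

**Theorem 1** *Every normalization has $\delta(\nu)\ge5$, and $\delta(4w)\ge11$. If $\nu$ is ellipse-specific and is not a constant multiple of $w$, then $\delta(\nu)\ge12$.*

*Proof* The first sentence follows from Lemmas 2, 5 and 6. Let $\nu$ be ellipse-specific. If $m\geq2$, the same lemmas give $\delta(\nu)\ge9+5=14$.

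Let $m=1$. The branches of $\nu$ then differ by constant factors, and their product is rational. So some power $\nu^n$ is a real rational function, and

$$\nu=Cw^\kappa\prod_jg_j^{e_j},\qquad\kappa>0,$$

where the $g_j$ now denote the irreducible factors other than $w$. Up to constants, complex conjugation permutes them. None vanishes on $\Omega$, because $\nu^n$ is holomorphic and nonzero on a complex neighborhood of $\Omega$.

Define $\alpha,\beta$ by (5), including the factor $w$. Take $\boldsymbol z=(b,\tau s,s)$ with general real $b$ and general $\tau>0$, and let $s\to+\infty$. Then $\boldsymbol v/s\to(0,0,\tau,1,b)^T$, while $\nu/s^2$ is asymptotic to a nonzero multiple of $s^{-\beta}$. Thus (3) gives $\beta>0$. With $d=\sum_j(p_j+q_j)$, Lemma 4(a) yields

$$s_2\ge4+d+[\alpha\ne0]. \tag{6}$$

*Case 1: $\kappa\notin\{1,2\}$.* Lemmas 2, 5 and 6 give $\delta(\nu)\ge12$.

*Case 2: $\kappa=1$.* By assumption there is a further factor, so $s_2\ge5$. Hence $\delta(\nu)\ge1+4+5+2=12$.

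*Case 3: $\kappa=2$.* Since $s_1+s_3\ge5$, it suffices to show $s_0+s_2\ge7$. From $\beta=-\sum e_jq_j>0$, some $q_j$ is positive. A factor with $p_j+q_j=1$ has the form $b-a$ or $\gamma-a$. Here $a$ is nonreal, so the conjugate factor also occurs. Therefore $d\ge2$, and (6) finishes the proof unless $d=2$ and $\alpha=0$.

In that situation $\sum e_jp_j=-2$, so some $p_j$ is positive as well. This excludes a conjugate pair. There is thus a single factor $g$, which we may take real, with $p=q=1$. It is a linear function. It cannot involve $\gamma$, since it would then vanish somewhere on $\Omega$. As $q=1$, it involves $c$. Lemma 4(b) applies with the points $c_1$, $b_1^2$ and the root of $g(b_1,\cdot)$. Hence $s_0\ge1$, while $s_2\ge6$ by (6). □

### 2.5 From the Count to the Galois Group

A problem of large degree might still split into several smaller ones. The next lemma excludes this for all normalizations at once.

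**Lemma 7** *The monodromy group of $\pi:I\to\mathcal S$ is $\mathfrak S_{\delta(\nu)}$. For general $\boldsymbol S$, the critical points have pairwise different coordinates $\gamma$.*

*Proof* Let $\chi(\boldsymbol a)=a_1a_5-a_2a_4$. Substitution gives

$$\chi(\boldsymbol v)=0,\qquad\chi(\boldsymbol\xi_u(\boldsymbol\zeta))=-\zeta_b\zeta_\gamma. \tag{7}$$

We identify the functional $\boldsymbol S\mapsto\boldsymbol v^T\boldsymbol S\boldsymbol\xi$ with the symmetric product $\boldsymbol v\boldsymbol\xi$. A nonzero product determines its two factors up to order and scaling.

*Step 1: Double transitivity.* Consider the triples $(u,u',\boldsymbol S)$ with $u\ne u'$ and $\boldsymbol S\in I_u\cap I_{u'}$.

If $\boldsymbol z=\boldsymbol z'$, then $T_u+T_{u'}=T_u\oplus\mathbb C\boldsymbol v$. There are four conditions on $\boldsymbol S$, so such triples form a set of dimension at most $3+11=14$.

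If $\boldsymbol z\neq\boldsymbol z'$, the spaces $\boldsymbol vT_u$ and $\boldsymbol v'T_{u'}$ can meet only in multiples of $\boldsymbol v\boldsymbol v'$. A nonzero intersection requires $\boldsymbol v'\in T_u$. By (7), this confines $\boldsymbol z'$ to a curve for each $u$. Such triples form a set of dimension at most $4+10=14$.

The remaining triples form a vector bundle of rank 9 over a dense open subset of $U\times U$. This bundle is irreducible, and it is the only part that dominates $\mathcal S$. The group is therefore doubly transitive. The subset of the bundle with $\gamma=\gamma'$ has dimension at most 14, which proves the second claim.

*Step 2: A simple collision.* Let $R\subset I$ be the set where the Hessian of $Q_\nu$ is singular. Fix $u$ over $(b_0,c_0,\gamma_0)$. We may add any quadratic form in $b-b_0$, $c-c_0$, $\gamma-\gamma_0$ to the numerator of (2) without leaving $I_u$. So the Hessian is a surjective linear function of $\boldsymbol S\in I_u$. Since the symmetric determinant is irreducible, $R$ is irreducible of dimension 14.

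Let $R^\circ\subset R$ be the open subset where:

- $\boldsymbol v^T\boldsymbol S\boldsymbol v\ne0$;
- the kernel of the Hessian is a line $\mathbb C\boldsymbol\zeta$ with $\zeta_b\zeta_\gamma\ne0$;
- the third derivative of $Q_\nu$ along $\boldsymbol\zeta$ is nonzero.

Every $u$ and every direction with $\zeta_b\zeta_\gamma\neq0$ occur in $R^\circ$. To see this, start with the square of a linear form that vanishes on $T_u$ but not at $\boldsymbol v$. Adjust the Hessian as above. Then add a general multiple of $(b-b_0)^2(\gamma-\gamma_0)$, which is a product of two linear functions.

At a point of $R^\circ$ the critical point has multiplicity two, so $\pi$ is locally a branched double cover. Hence $D=\overline{\pi(R)}$ is an irreducible hypersurface. Differentiating (4) shows that the image of $\mathrm d\pi$ at such a point is the kernel of $\boldsymbol v\boldsymbol\xi_u(\boldsymbol\zeta)$. Over a general point of $D$, all points of $R$ belong to $R^\circ$, and for each of them this kernel is the tangent hyperplane of $D$.

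By (7), $\chi$ vanishes on exactly one factor of $\boldsymbol v\boldsymbol\xi_u(\boldsymbol\zeta)$. The tangent hyperplane thus determines $\boldsymbol z$ and the line $\mathbb C\boldsymbol\xi_u(\boldsymbol\zeta)$. Two different sheets over $\boldsymbol z$ cannot both be critical, since that would force $\boldsymbol v^T\boldsymbol S\boldsymbol v=0$. We conclude that exactly one point of $R$ lies over a general point of $D$. Moreover, the tangent hyperplanes of $D$ form a family of dimension $3+2=5$.

*Step 3: No other critical point escapes.* Take the closure of $\{(u,I_u)\}$ in the product of a projective closure of $U$ and the Grassmannian of 12-dimensional subspaces of $\mathcal S$. The added points form a set of dimension at most two. The union $E$ of the corresponding subspaces is algebraic of dimension at most 14. By compactness, $\pi$ is proper over $\mathcal S\setminus E$.

Suppose that $D\subset E$. Then $D$ is a component of $E$, so a general point of $D$ lies on a 12-dimensional subspace contained in $D$. The second fundamental form of $D$ vanishes on this subspace, which has codimension two in the tangent space. Its rank is therefore at most four. But at a general point this rank equals the dimension of the family of tangent hyperplanes, which is five. Hence $D\not\subset E$.

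A small loop around a general point of $D$ now exchanges two critical points and fixes all others. A doubly transitive group containing a transposition is the full symmetric group. □

### 2.6 Conditions on the Data

A direct method sees the points themselves and not only $\boldsymbol S$. We show that this does not help. Let $\boldsymbol\mu:\mathbb C^{2N}\to\mathbb C^{14}$ list the moments $\frac1N\sum_ix_i^jy_i^k$ with $1\le j+k\le4$. The matrix $\boldsymbol S$ is a polynomial function of $\boldsymbol\mu$.

**Lemma 8** *(a) The map $(\boldsymbol\mu,t)\mapsto t\boldsymbol S(\boldsymbol\mu)$ from $\mathbb C^{15}$ to $\mathcal S$ is birational. (b) For $N\ge29$, all fibers of $\boldsymbol\mu$ are nonempty and irreducible.*

*Proof* (a) Suppose that $C=t\operatorname{Cov}$ is known as a bilinear form on quadratic polynomials. In general, the means $\bar x,\bar y$ are determined by

$$C(x^2,y)-C(xy,x)=\bar x\,C(x,y)-\bar y\,C(x,x)$$

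and the equation with $x$ and $y$ exchanged. With $\tilde x=x-\bar x$ and $\tilde y=y-\bar y$, the identity

$$t\,\bigl(C(\tilde x\tilde y,\tilde x\tilde y)-C(\tilde x^2,\tilde y^2)\bigr)=C(x,x)C(y,y)-C(x,y)^2$$

determines $t$. Means and covariances then give all moments. Both spaces have dimension 15, so the map is birational.

(b) The Jacobian of $\boldsymbol\mu$ loses rank only if all $N$ points are critical points of one nonzero polynomial of degree at most four without constant term. Such polynomials form a projective space of dimension 13, and each has at most a curve of critical points. So the rank drops on a cone of dimension at most $N+13$.

Homogenize the 14 equations of a fiber in $\mathbb P^{2N}$. Every component of the resulting scheme has dimension at least $2N-14\ge N+15$. Outside a set of dimension at most $N+13$, the scheme is smooth of dimension $2N-14$ and transverse to the hyperplane at infinity. It is thus a complete intersection that is nonsingular in codimension one. Such a scheme of positive dimension is normal and connected [8, II.8.23 and Ex. III.5.5], hence irreducible. By transversality it does not lie at infinity. □

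**Theorem 2** *Let $\nu$ be a normalization and $N\ge29$. Fix a direct method of order less than $\delta(\nu)$. For almost all data, its output is not the center coordinate $\gamma$ of any stationary point of $Q_\nu$ in $\Omega$.*

*Proof* Let $\Pi$ be the monic polynomial whose roots are the coordinates $\gamma$ of the $\delta(\nu)$ critical points. Its coefficients are rational functions of $\boldsymbol S$. Galois and monodromy groups agree [7], so by Lemma 7 its Galois group is $\mathfrak S_{\delta(\nu)}$.

Scaling $\boldsymbol S$ does not change $\Pi$. By Lemma 8(a), $\Pi$ is defined over $\mathbb C(\boldsymbol\mu)$ and has the same group there. By Lemma 8(b), $\mathbb C(\boldsymbol\mu)$ is algebraically closed in $\mathbb C(\boldsymbol x)$. The group over $\mathbb C(\boldsymbol x)$ is therefore still $\mathfrak S_{\delta(\nu)}$.

Condition (4) describes stationarity at every point of $\Omega$. So the real matrices with a stationary point in $\Omega\cap Z$ form a semialgebraic cone of dimension at most $2+12$. By Lemma 8, almost all data avoid this cone and give a general $\boldsymbol S$. Their stationary centers are then roots of $\Pi$.

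Let $k$ be a countable conjugation-invariant field containing the constants of the method and the numerical coefficients of $\Pi$. For almost all data, the coordinates are algebraically independent over $k$. For these data, $\Pi$ is irreducible with group $\mathfrak S_{\delta(\nu)}$ over $k(\boldsymbol x)$. Since $\delta(\nu)\ge5$, Lemma 1 applies. □

## 3 Direct Algorithm

We now attain the bounds 11 and 5. Put $\boldsymbol\theta=(1,b,c)^T$, and define the symmetric matrix $\boldsymbol M(\gamma)$ by $\boldsymbol v^T\boldsymbol S\boldsymbol v=\boldsymbol\theta^T\boldsymbol M(\gamma)\boldsymbol\theta$. The normalizations $4w$ and $1$ equal $\boldsymbol\theta^T\boldsymbol B\boldsymbol\theta$ with

$$\boldsymbol B=\begin{bmatrix}0&0&2\\0&-4&0\\2&0&0\end{bmatrix}\qquad\text{and}\qquad\boldsymbol B=\operatorname{diag}(1,0,0),$$

respectively. The algorithm has four steps.

1. Form $r(\gamma,\lambda)=\det(\boldsymbol M(\gamma)-\lambda\boldsymbol B)$ and its discriminant $\Delta(\lambda)$ with respect to $\gamma$.
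2. Compute a root $\lambda$ of $\Delta$. For $\nu=4w$, take the smallest positive root.
3. Obtain $\gamma$ from the greatest common divisor of $r(\cdot,\lambda)$ and its derivative.
4. Solve the last two rows of $(\boldsymbol M(\gamma)-\lambda\boldsymbol B)\boldsymbol\theta=\boldsymbol 0$ for $b,c$, and choose $h$ so that $\sum_iF(\boldsymbol x_i)=0$.

**Theorem 3** *We have $\delta(4w)=11$ and $\delta(1)=5$. For $N\ge29$ and almost all data, the algorithm is a direct method of order 11 for the global minimizer of $Q_{4w}$. Under the same conditions, applied to all real roots of $\Delta$, it is a direct method of order 5 for the stationary points of $Q_1$.*

*Proof* Write $r=\sum_jr_j(\lambda)\gamma^j$, and put $(n_1,n_2,n_3)=(1,1,0)$. The $(i,j)$ entry of $\boldsymbol M-\lambda\boldsymbol B$ has total degree at most $n_i+n_j$ in $(\gamma,\lambda)$. Hence $r$ has total degree at most four.

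Every monomial $\prod r_j^{e_j}$ of the quartic discriminant satisfies $\sum e_j=6$ and $\sum(4-j)e_j=12$. It contains $r_0$ or $r_1$, since $r_0=r_1=0$ gives a double root. Symmetrically, it contains $r_3$ or $r_4$.

For $\nu=4w$, the only term of $r$ of degree at least three in $\lambda$ is $-\lambda^3\det\boldsymbol B$. So $\deg r_j\le4-j$, with strict inequality for $j=0,1$. This gives $\deg\Delta\le11$. For $\nu=1$, all $r_j$ have degree at most one, and $r_3,r_4$ are constant. This gives $\deg\Delta\le5$. Moreover, $\Delta\not\equiv0$ for general $\boldsymbol S$, because for a general diagonal matrix

$$r(\gamma,0)=S_{33}(S_{11}+S_{44}\gamma^2)(S_{22}+S_{55}\gamma^2)$$

has four simple roots.

At a critical point with value $\lambda$, we have $(\boldsymbol M-\lambda\boldsymbol B)\boldsymbol\theta=\boldsymbol0$ and $\boldsymbol\theta^T\boldsymbol M'(\gamma)\boldsymbol\theta=0$. The adjugate of $\boldsymbol M-\lambda\boldsymbol B$ is then a multiple of $\boldsymbol\theta\boldsymbol\theta^T$. Thus $r=\partial_\gamma r=0$, and $\Delta(\lambda)=0$.

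As a local function of $\boldsymbol S$, a critical value has gradient $\boldsymbol v\boldsymbol v^T/\nu$, which determines $\boldsymbol z$. Different critical points therefore have different values for general $\boldsymbol S$. So $\delta(\nu)\le\deg\Delta$, and Theorem 1 gives the two equalities. It also follows that the roots of $\Delta$ are simple and correspond bijectively to the critical points.

For almost all data, $\boldsymbol S$ is general and positive definite. By the bijection, real roots belong to real critical points. For $\nu=4w$, such a point lies in $\Omega$ exactly if its value is positive. The minimum is attained, so it is the smallest positive root.

The discriminant has zero gradient at quartics with a triple root or two double roots. Since $\lambda$ is a simple root of $\Delta$, the divisor in Step 3 is linear. The $2\times2$ system in Step 4 is positive definite. Hence Step 2 is the only step that is not rational. □

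## 4 Other Distance Measures

We now let the cost depend on the data and on $h$ in a more general way. Put $\rho=(\|\boldsymbol v\|^2+h^2)^{1/2}$. A cost $Q(\boldsymbol x;b,c,\gamma,h)\in[0,\infty]$ on the ellipses (1) is **admissible** if it has two properties.

**(A1)** Near every configuration in which all points, distinct or not, lie on the ellipse, $Q=\sum_iW_iF(\boldsymbol x_i)^2$. The weights $W_i$ are positive analytic algebraic functions of all data and parameters.

**(A2)** For every bounded set of data there is $C>0$ such that $Q\ge C\rho^{-2}\sum_iF(\boldsymbol x_i)^2$ for all ellipses.

On bounded sets, $|F|$ and $\|\nabla F\|$ are $O(\rho)$, and $\nabla F\ne\boldsymbol0$ on the ellipse. So the Sampson cost $\sum F^2/\|\nabla F\|^2$ and the Taubin cost $(\sum F^2)/(\sum\|\nabla F\|^2)$ are admissible.

The sum of squared geometric distances is admissible too. Near the ellipse, the signed distance is analytic and algebraic, and like $F$ it vanishes to first order on the curve. This gives (A1). The bounds on $F$ and $\nabla F$ give $|F|=O(\rho\cdot\text{distance})$, which is (A2).

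**Theorem 4** *Let $N\ge5$ and let $Q$ be admissible. There is a nonempty open set of data on which $Q$ has a unique global minimizer, and on which every direct method of order at most four fails to compute its center for almost all data.*

*Proof* We place the points in three tight clusters on the unit circle. There all admissible costs reduce to the same quintic.

*Step 1: Rescaling.* Let $\sigma_1=\sigma_2=1$ and $\sigma_3=\sigma_4=-1$. Take

$$\boldsymbol x_i=(\varepsilon\hat x_i,\ \sigma_i+\varepsilon^2\hat y_i)\quad(i\le4),\qquad\boldsymbol x_i=(1+\varepsilon^2\hat x_i,\ \varepsilon^2\hat y_i)\quad(i\ge5),$$

and introduce new parameters by

$$b=\varepsilon\hat b,\qquad\gamma=\varepsilon\hat\gamma,\qquad c+h=\varepsilon^2\hat c,\qquad1-2\gamma+h=\varepsilon^2\hat h.$$

Then $\varepsilon^{-2}F(\boldsymbol x_i)$ is a polynomial. Its value at $\varepsilon=0$ is

$$\hat x_i^2+2\sigma_i\hat y_i+2\hat x_i(\sigma_i\hat b-\hat\gamma)-2\sigma_i\hat b\hat\gamma+\hat c\quad(i\le4),\qquad2\hat x_i+\hat h\quad(i\ge5).$$

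By (A1), $\varepsilon^{-4}Q$ extends analytically to $\varepsilon=0$, where the weights become positive constants $W_i$.

*Step 2: The limit problem.* Put $W_+=W_1+W_2$, $W_-=W_3+W_4$ and $V=2W_+W_-/(W_++W_-)$. In each of the pairs $\{1,2\}$ and $\{3,4\}$, choose the $\hat x_i$ so that $\sum W_i\hat x_i=0$ and $\sum W_i\hat x_i^2=V$. For a parameter $\tau$ near 1, define $\hat y_i$ by

$$\hat x_i^2+2\sigma_i\hat y_i=2\tau\hat x_i+2\sigma_i\qquad(i\le4).$$

Set $\hat x_i=\hat y_i=0$ for $i\ge5$. Minimizing the limit cost over $\hat c$ and $\hat h$ leaves

$$8V\bigl(\hat b^2+(\hat\gamma-\tau)^2+(\hat b\hat\gamma-1)^2\bigr).$$

Minimizing over $\hat b$ leaves $8V\bigl((\hat\gamma-\tau)^2+(1+\hat\gamma^2)^{-1}\bigr)$. Its critical equation is

$$\psi(\hat\gamma):=\frac{\hat\gamma^3(2+\hat\gamma^2)}{(1+\hat\gamma^2)^2}=\tau. \tag{8}$$

For real $t\neq0$ we have $\psi'(t)=1-(1-3t^2)/(1+t^2)^3>0$. So the limit problem has a unique global minimizer, and it is nondegenerate.

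*Step 3: No distant ellipse is better.* Let $\hat{\boldsymbol x}=(\hat x_i,\hat y_i)_i$ vary near the values chosen for $\tau=1$, and let $\varepsilon>0$ be small. The unit circle has cost $O(\varepsilon^4)$. By (A2), every ellipse that is at least as good satisfies $F(\boldsymbol x_i)=O(\varepsilon^2\rho)$. On the other hand,

$$F(\boldsymbol x_i)=c+h-2\sigma_ib\gamma+2\varepsilon\hat x_i(\sigma_ib-\gamma)+O(\varepsilon^2\rho)\quad(i\le4),$$

$$F(\boldsymbol x_5)=1-2\gamma+h+O(\varepsilon^2\rho).$$

Since $\hat x_1\ne\hat x_2$ and $\hat x_3\ne\hat x_4$, differences within the pairs give $b,\gamma=O(\varepsilon\rho)$. Then $c+h$, $b\gamma$ and $1-2\gamma+h$ are $O(\varepsilon^2\rho)$. Hence $\rho\le\sqrt3+O(\varepsilon\rho)$, so $\rho$ is bounded.

The rescaled parameters thus stay in a fixed compact set, on which $\varepsilon^{-4}Q$ converges together with its derivatives. By Step 2 and the implicit function theorem, the global minimizer is unique. Its coordinate $\hat\gamma(\varepsilon,\hat{\boldsymbol x})$ is algebraic and extends analytically to $\varepsilon=0$. The data obtained for $\varepsilon>0$ fill an open set, on which the optimal center is an algebraic function $\gamma^*(\boldsymbol x)=\varepsilon\hat\gamma$.

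*Step 4: The Galois group.* Suppose that $\gamma^*$ lies in a solvable Galois extension of $\mathbb C(\boldsymbol x)$. Then the same holds for $\hat\gamma$ over $\mathbb C(\varepsilon,\boldsymbol x)=\mathbb C(\varepsilon,\hat{\boldsymbol x})$.

This property of an analytic germ survives restriction to an affine hyperplane through its base point. Indeed, the order of vanishing along the hyperplane is a valuation, which we extend to the Galois closure. The residue field contains the restricted germ, and its Galois group is a quotient of the decomposition group.

By repeated restriction, we reach the line in $\{\varepsilon=0\}$ parametrized by $\tau$. So (8) would be solvable over $\mathbb C(\tau)$. But $\psi$ has degree five, and its zeros have multiplicities $3,1,1$. Its monodromy group is therefore a transitive subgroup of $\mathfrak S_5$ containing a 3-cycle. Such a group contains the alternating group, a contradiction.

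Thus the minimal polynomial of $\gamma^*$ has a nonsolvable group. We pass to algebraically independent data as in Theorem 2 and apply Lemma 1. □

## 5 Results and Discussion

Table 1 collects the bounds.

**Table 1** Order of exact direct methods for ellipse fitting with center on a line

| Cost function | Data | Required order |
|---|---|---|
| Determinant normalization [16] | almost all, $N\ge29$ | exactly 11 |
| Any other ellipse-specific normalization | almost all, $N\ge29$ | at least 12 |
| Any normalization | almost all with a minimizer, $N\ge29$ | at least 5, attained by $\nu=1$ |
| Any admissible cost | almost all in an open set, $N\ge5$ | at least 5 |

With the determinant normalization, order three suffices both for a free center [6] and for a known center [16, Lemma 3]. Partial knowledge of the center raises the order to 11.

The obstruction is not caused by transcendental inputs. For $\nu=4w$, the polynomial $\Pi$ in Theorem 2 is defined over $\mathbb Q(\boldsymbol x)$. By the quantitative form of Hilbert's irreducibility theorem [14, Ch. 3], the integer specializations with a smaller Galois group have density zero. For methods with rational constants, the bound 11 therefore holds on a set of integer data of density one.

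All bounds concern exact computation and do not limit the speed of iterative approximation. We have not studied the floating-point behavior of the algorithm in Sect. 3. The condition $N\ge29$ enters only through Lemma 8(b), and we do not claim that it is necessary.

## 6 Conclusion

For $N\ge29$ and almost all data, the search in the constrained fit of [16] can be replaced by one equation of degree 11, and by no sequence of smaller ones. Within the class of Sect. 2.1, every other ellipse-specific normalization is strictly harder. Dropping ellipse-specificity lowers the least order to five. No admissible distance measure, including the geometric one, yields a general formula in radicals for $N\geq 5$ points.

## References

1. Bookstein, F.L.: Fitting conic sections to scattered data. Comput. Graph. Image Process. **9**, 56–71 (1979)
2. Draisma, J., Horobeţ, E., Ottaviani, G., Sturmfels, B., Thomas, R.R.: The Euclidean distance degree of an algebraic variety. Found. Comput. Math. **16**, 99–149 (2016)
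3. Duff, T.: A Galois-theoretic complexity measure for solving systems of algebraic equations. arXiv:2503.17884 (2025)
4. Fitzgibbon, A., Pilu, M., Fisher, R.B.: Direct least square fitting of ellipses. IEEE Trans. Pattern Anal. Mach. Intell. **21**, 476–480 (1999)
5. Gander, W., Golub, G.H., Strebel, R.: Least-squares fitting of circles and ellipses. BIT **34**, 558–578 (1994)
6. Halíř, R., Flusser, J.: Numerically stable direct least squares fitting of ellipses. In: Proc. WSCG, pp. 125–132 (1998)
7. Harris, J.: Galois groups of enumerative problems. Duke Math. J. **46**, 685–724 (1979)
8. Hartshorne, R.: Algebraic Geometry. Springer, New York (1977)
9. Kozhasov, K., Muniz, A., Qi, Y., Sodomaco, L.: On the minimal algebraic complexity of the rank-one approximation problem for general inner products. arXiv:2309.15105 (2023)
10. Maxim, L.G., Rodriguez, J.I., Wang, B., Wu, L.: Linear optimization on varieties and Chern–Mather classes. Adv. Math. **437** (2024)
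11. Nistér, D., Hartley, R., Stewénius, H.: Using Galois theory to prove structure from motion algorithms are optimal. In: Proc. CVPR (2007)
12. Rydell, F., Bökman, G., Kahl, F., Kohn, K.: A framework for reducing the complexity of geometric vision problems and its application to two-view triangulation with approximation bounds. arXiv:2503.08142 (2025)
13. Sampson, P.D.: Fitting conic sections to "very scattered" data: an iterative refinement of the Bookstein algorithm. Comput. Graph. Image Process. **18**, 97–108 (1982)
14. Serre, J.-P.: Topics in Galois Theory. Jones and Bartlett, Boston (1992)
15. Taubin, G.: Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. IEEE Trans. Pattern Anal. Mach. Intell. **13**, 1115–1138 (1991)
16. Waibel, P., Matthes, J., Gröll, L.: Constrained ellipse fitting with center on a line. J. Math. Imaging Vis. **53**, 364–382 (2015)
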